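# EXACT POLYTOPE SLIDING OVER A HIDDEN LINEAR PROGRAM: A STRONGLY POLYNOMIAL BOUND ON THE NUMBER OF PRICING CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali, Choi and Sen solve a linear program by sliding a polytope along an axis until it meets the origin. We ask how many pricing calls, each returning a vertex that minimizes a linear function, are needed to find the point of contact exactly. Let the polytope lie in $\mathbb R^d$ and be the convex hull of a projection of a linear or mixed 0–1 system in $n\ge d$ nonnegative variables. The coefficients of the system are arbitrary real numbers that the algorithm never sees. We prove that $O(dn^3)$ calls give exact primal and dual solutions. No encoding length or condition number enters this bound. For each fixed $d\ge2$, the order $n^3$ is optimal, even for linear systems and randomized algorithms. The upper bound also holds for closest point problems and for Benders cut generation. Only calls are counted: arithmetic is exact, and the work between calls is not polynomial.

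**Key words:** linear programming, polytope sliding, column generation, oracle complexity, extended formulations.

## 1. Introduction.

Let $X\subset\mathbb R\times\mathbb R^{d-1}$ be a nonempty polytope with vertices, or columns, $(c_j,g_j)$. The linear program to be solved is

$$\textbf{LP}:\quad z^*=\min\Big\{\sum_j c_j\lambda_j:\ \sum_j g_j\lambda_j=0,\ \sum_j\lambda_j=1,\ \lambda\ge0\Big\}.\tag{1.1}$$

Sherali, Choi and Sen (1997) interpret $z^*$ as the distance through which $X$ must slide along the first axis in order to reach the origin. Their algorithm tests each separating hyperplane by minimizing a linear function over $X$. We call this operation a *pricing call*. Unless stated otherwise, it returns an optimal vertex.

Their Theorem 1 bounds the number of slides in terms of a tolerance and the range of the costs. For an exact answer, they either round, using the encoding length of the data, or switch to the simplex method. We ask whether pricing alone can give an exact answer, in a number of calls that does not depend on the numerical data.

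The question matters when $X$ has too many vertices to list, as in the decomposition of Dantzig and Wolfe (1960) and in Lagrangian relaxation. We say that $X$ has a *hidden description of size $n$* if

$$X=\operatorname{conv}\{h+Hx:\ Ax=b,\ x\in\mathbb R^n_+,\ x_i\in\{0,1\}\text{ for }i\in I\}\tag{1.2}$$

for some real $A,b,H,h$ and some index set $I$, none of which is disclosed. The description is *linear* if $I=\varnothing$. Every projection of a polytope with $n$ facets has such a linear description. A pricing call reveals the column $(c,g)$, but not the vector $x$ behind it. We assume that $2\le d\le n$.

We prove that $O(dn^3)$ pricing calls solve LP exactly (Theorem 2), and that $\Omega(n^3)$ calls are necessary, even for polygons with linear descriptions (Theorem 5). For each fixed $d$, the number of calls required is therefore $\Theta(n^3)$. These results assume exact real arithmetic and charge nothing for computation between calls. They do not give a strongly polynomial running time.

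The upper bound cannot be obtained by first identifying $X$. Fewer than $2^d$ calls on a cube leave some corner unseen, and cutting off that corner gives another polytope of size $2d+1$ with the same answers.

Earlier bounds require more information about the numbers or about the oracle. The equivalence of optimization and separation (Grötschel *et al.*, 1988) gives a number of calls polynomial in the encoding length. Frank and Tardos (1987) remove the dependence on the objective, but not on the polytope. The closest work is that of Dadush *et al.* (2026), who obtain exact solutions for real data with $O(d^2\log(d/\delta))$ separation calls and efficient iterations, where $\delta$ is a condition number. They also show that no bound in terms of $d$ alone is possible. For fixed $n$ in (1.2), encoding lengths and condition numbers can be arbitrarily bad, and the number of vertices can be exponential in $n$.

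Bounds free of the data are known for Newton's method on planar images of 0–1 polytopes (Radzik, 1992). They are also known for parametric search (Megiddo, 1979; Norton *et al.*, 1992), which needs a fixed $d$ and access to the internal comparisons of the pricing algorithm. The strongly polynomial algorithms recently announced for explicit linear programs (see arXiv:2612.15390) read the coefficients, which are unavailable here.

Our algorithm uses the fact that all columns are rational functions of $O(n^2)$ unknown numbers. Under any hypothesis about these numbers, a new column either was predictable or imposes a new polynomial equation on them. We combine this observation with the halving principle (Littlestone, 1988) and with centerpoint cuts (see Basu and Oertel, 2017). The link between algebraic dimension and mistake bounds is familiar from model theory (Chase and Freitag, 2019). Grigoriev (2000) and Chen *et al.* (2024) prove query bounds of a similar spirit for other problems.

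Section 2 gives the algebraic setting, and Section 3 states a generic algorithm and proves its convergence. Section 4 applies it to LP and to related problems. Section 5 constructs hard polygons with small descriptions, and Section 6 derives the lower bound.

## 2. Algebraic families of columns.

An *$(N,M,D)$-family* is a known list of at most $M$ vector-valued rational maps $r_B=p_B/q_B$ in $N$ variables. Here $q_B$ and the components of $p_B$ are real polynomials of degree at most $D$, and $N,M,D\ge1$. The family *covers* a set $W$ if there is a single point $a^*\in\mathbb R^N$ such that every $w\in W$ equals $r_B(a^*)$ for some $B$ with $q_B(a^*)\ne0$.

Call $h+Hx$ a *basic column* of (1.2) if $x$ is a vertex of the polyhedron obtained by fixing the binary variables. Every vertex of $X$ is a basic column, since it is the unique minimizer over $X$ of some linear function.

**Lemma 1.** *For all $n$ and $d$, there is one family with $N=(n+1)(n+d)$, $M=3^n$ and $D=n+1$ that covers the basic columns of every description* (1.2).

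*Proof.* Remove redundant equations and add zero rows so that $A$ is square. Let $r$ be the rank of its continuous columns, and order the rows so that the first $r$ are independent on these columns. Let $a^*$ list the entries of $A,b,H,h$.

For disjoint sets $B,O\subseteq\{1,\dots,n\}$, take the map

$$h+H_O\mathbf 1+H_B(A'_B)^{-1}(b'-A'_O\mathbf 1),$$

where a prime selects the first $|B|$ rows. By Cramer's rule, it has denominator $\det A'_B$ and numerators of degree at most $n+1$. A basic column is obtained by letting $O$ index the binary variables equal to one, and letting $B$ be a corresponding basis of size $r$. ∎

We use three published results.

**(T1) Sign patterns** (Warren, 1968; Matoušek, 2002, Theorem 6.2.1). A list of $m$ real polynomials of degree at most $\Delta\ge1$ in $\nu\ge2$ variables takes at most $(50\Delta m)^\nu$ sign patterns in $\{-,0,+\}^m$.

**(T2) Bézout's inequality** (Heintz, 1983). Let $V\subseteq\mathbb C^N$ be an irreducible variety, and let $F$ be a polynomial of degree at most $D$ that does not vanish identically on $V$. The irreducible components of $V\cap\{F=0\}$, if any, have dimension $\dim V-1$, and their degrees sum to at most $D\deg V$.

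**(T3) Centerpoints** (Rado, 1946). For finitely many positively weighted points in $\mathbb R^k$, there is a point $y$ in their convex hull such that every closed half-space containing $y$ carries at least $1/(k+1)$ of the total weight.

## 3. A generic algorithm and its convergence.

For $w=(w_0,\dots,w_k)$ and $y\in\mathbb R^k$, write $w(y)=w_0+\sum_i w_iy_i$. Let $Y\subseteq\mathbb R^k$ be a known polyhedron. Let $\varphi:\mathbb R^k\to\mathbb R$ be a known concave function that attains its maximum on every nonempty polyhedron contained in $Y$. For a finite set $K\subset\mathbb R^{k+1}$, put

$$\operatorname{val}(K)=\max\{\varphi(y):\ y\in Y,\ w(y)\ge0\text{ for all }w\in K\},\tag{3.1}$$

with value $-\infty$ if the constraints are inconsistent.

We wish to solve (3.1) for an unknown set $W$ that is covered by a given $(N,M,D)$-family. Presented with $y\in Y$, an oracle either declares $y$ feasible or returns some $w\in W$ with $w(y)<0$.

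For $a\in\mathbb R^N$ and $y\in\mathbb R^k$, define

$$J(a,y)=\{B:\ q_B(a)\ne0,\ r_B(a)(y)\ge0\},$$

and let $\mathcal J$ be the collection of these index sets. Each is determined by the signs of $2M$ polynomials of degree at most $D+1$ in $(a,y)$. Hence (T1) gives

$$|\mathcal J|\le(200MD)^{N+k}.\tag{3.2}$$

A *hypothesis* is a pair $(J,V)$, where $J\in\mathcal J$ and $V\subseteq\mathbb C^N$ is a nonempty irreducible variety. Its *weight* is $(2MD)^{\dim V}\deg V$, which is at least one. It *predicts* the constraints

$$K(J,V)=\{w\in\mathbb R^{k+1}:\ \text{for some }B\in J,\ q_B\not\equiv0\text{ and }p_B-q_Bw\equiv0\text{ on }V\}.$$

This set has at most $M$ elements.

**Hypothesis Splitting Algorithm (HSA)**

**Initialization:** List the hypotheses $(J,\mathbb C^N)$ for $J\in\mathcal J$. Let the set of constraints received be $S=\varnothing$, and let the best feasible value be $\ell=-\infty$.

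**Step 1 (Termination and deletion):** If $\operatorname{val}(S)\le\ell$, stop. Otherwise, delete every hypothesis with $\operatorname{val}(K(J,V))\le\ell$. If none remains, report failure.

**Step 2 (Choice of the query):** Each hypothesis proposes a maximizer of (3.1) for $K(J,V)$. Call the oracle at a centerpoint $y$ of the weighted proposals.

**Step 3(a) (Feasible answer):** If $y$ is feasible, put $\ell=\max\{\ell,\varphi(y)\}$, retain the best feasible point, and return to Step 1.

**Step 3(b) (Splitting):** Otherwise, add the returned vector $w$ to $S$. Consider each hypothesis $(J,V)$ whose proposal violates $w$, so that $w\notin K(J,V)$. For every $B\in J$ with $q_B\not\equiv0$ on $V$, some component $F_B$ of $p_B-q_Bw$ is not identically zero on $V$. Choose one such $F_B$. Replace $(J,V)$ by all pairs $(J,V')$, where $V'$ is an irreducible component of one of the sets $V\cap\{F_B=0\}$. Return to Step 1.

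We always have $\ell\le\operatorname{val}(W)\le\operatorname{val}(S)$. Thus, if HSA stops, either $S$ proves the retained point optimal, or $S$ proves the problem infeasible.

**Theorem 1 (Finite convergence).** *Algorithm HSA makes at most*

$$1+(2k+2)(2N+k)\ln(200MD)\tag{3.3}$$

*oracle calls. If the family covers $W$, it does not report failure.*

*Proof.* We first show that the total weight is multiplied by at most $1-1/(2k+2)$ between consecutive calls.

Suppose that $y$ is feasible. By concavity, $\varphi\le\varphi(y)$ on some closed half-space containing $y$. The proposals in this half-space carry at least $1/(k+1)$ of the weight, and their hypotheses are deleted at Step 1.

Suppose instead that $w$ is returned. The proposals $y'$ with $w(y')\le w(y)<0$ carry at least $1/(k+1)$ of the weight, and their hypotheses are split. By (T2), the replacements of $(J,V)$ have total weight at most

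$$MD\,(2MD)^{\dim V-1}\deg V,$$

which is half the weight of $(J,V)$.

By (3.2), the initial weight is at most $(200MD)^{2N+k}$. A call is made only while the weight is at least one. This proves (3.3).

Now let the family cover $W$ at $a^*$. Consider any visit to Step 1 at which $\operatorname{val}(S)>\ell$. Let $y^\circ$ attain $\operatorname{val}(S)$, and put $J^\circ=J(a^*,y^\circ)$. We claim that, through the end of this visit, the list has always contained a hypothesis $(J^\circ,V)$ with $a^*\in V$.

This holds initially. Every vector predicted by such a hypothesis equals $r_B(a^*)$ for some $B\in J^\circ$, and is therefore satisfied by $y^\circ$. Hence

$$\operatorname{val}(K(J^\circ,V))\ge\varphi(y^\circ)>\ell.$$

Since $\ell$ never decreases, the hypothesis cannot have been deleted.

If it was split, the cause was some $w\in S$. Write $w=r_B(a^*)$ with $q_B(a^*)\ne0$. Since $w(y^\circ)\ge0$, we have $B\in J^\circ$. Moreover, $F_B(a^*)=0$, so one of the replacements contains $a^*$. This proves the claim, and the list is not empty. ∎

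## 4. Exact sliding, closest points and cuts.

The dual of (1.1) is

$$\max\{z:\ z+\pi^tg\le c\ \text{ for all vertices }(c,g)\text{ of }X\}.\tag{4.1}$$

A feasible pair $(z,\pi)$ is a hyperplane that permits a slide up to $z$. One pricing call, with the vector $(1,-\pi)$, either confirms it or returns a violated constraint.

**Theorem 2 (Exact solution for all real data).** *Let $2\le d\le n$. With unrestricted exact computation between calls, each of the following can be done deterministically in $O(dn^3)$ calls.*

(a) *For a polytope $X$ with a hidden description of size $n$ and a vertex pricing oracle, find optimal solutions of* (1.1) *and* (4.1), *or a certificate that* (1.1) *is infeasible.*

(b) *In the same setting, find the point of $X$ closest to the origin, expressed as a convex combination of returned vertices.*

(c) *Maximize a linear function over the intersection of a known box with $\{y\in\mathbb R^d: Ex+Fy\ge b\text{ for some }x\}$, or prove this intersection empty. Here the system consists of $n$ hidden real inequalities. The oracle either confirms $y$ or returns a positive multiple of a violated cut $u^t(Fy-b)\ge0$, where $u$ is an extreme ray of $\{u\ge0:u^tE=0\}$.*

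*Proof.* In each case we apply Theorem 1 with $k\le d+1$, $N=O(n^2)$ and $\ln(MD)=O(n)$.

(a) One call finds the largest first coordinate $c_{\max}$ on $X$. Apply HSA to (4.1), with $Y=\{z\le c_{\max}+1\}$ and $\varphi=z$. Lemma 1 supplies a family covering the vectors $(c,-1,-g)$.

If the final value is $c_{\max}+1$, the retained point satisfies $\pi^tg\le-1$ for all columns, which proves infeasibility. Otherwise the added bound is slack, and the retained point solves (4.1). It also solves the dual restricted to the returned columns. By linear programming duality, these columns contain a primal solution of the same value.

(b) Obtain one vertex $v^0$. Use the variables $(\gamma,\beta)\in\mathbb R^{d+1}$, the objective $\gamma-\frac12\|\beta\|^2$, the set $Y=\{\gamma\le\beta^tv^0\}$, and the constraints $\gamma\le\beta^tv$ for the vertices $v$. The objective has compact upper level sets on $Y$.

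For any set of vertices containing $v^0$, the optimal value is half the squared distance from the origin to their convex hull. At termination, the hull of the returned vertices is therefore as close to the origin as $X$ is.

(c) Up to positive scaling, the cut vectors are linear images of vertices of $\{u\ge0:u^tE=0,\ \mathbf 1^tu=1\}$. Lemma 1 covers these images. Divide each answer by the absolute value of its first nonzero coordinate. The normalized answers are then covered by the maps $\pm p_B/(p_B)_i$, which multiplies $M$ by at most $2(d+1)$. Take $Y$ to be the box. ∎

Part (b) derives exact separation from optimization. Part (c) gives the converse for the cuts of Benders (1962). With randomization, part (a) needs less from the oracle.

**Theorem 3 (Weaker oracles).** *Consider Theorem* 2(a), *with $n$ known.*

(a) *If pricing returns an arbitrary optimal point, $O(dn^3)$ calls suffice with probability one.*

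(b) *If pricing returns only the optimal value, $O(d^2n^3)$ calls suffice with any prescribed probability less than one.*

*Proof.* Put $\theta(\pi)=\min_X(c-\pi^tg)$. Using $2d$ calls, find $c_{\max}$ and a number $\Gamma>0$ that bounds $\|g\|_1$ on $X$.

For a query $(z,\pi)$ of HSA, evaluate $\theta(\pi)$. A vertex is needed only when $\theta(\pi)<z$. In that case put $\rho=(z-\theta(\pi))/(3\Gamma)$, and draw $\pi'$ uniformly from the cube $\|\pi'-\pi\|_\infty\le\rho$. Every column optimal at $\pi'$ satisfies

$$c-\pi^tg\le\theta(\pi)+2\Gamma\rho<z.$$

Ties between distinct vertices occur on at most $M^2$ hyperplanes. With probability one, the optimal point at $\pi'$ is therefore a unique vertex. This proves (a).

The probability that $\pi'$ lies within $\ell_\infty$-distance $\sigma\rho$ of a given hyperplane is at most $d\sigma$. With probability at least $1-dM^2\sigma$, the function $\theta$ is thus affine within that distance of $\pi'$. Then $d$ of its values determine the vertex exactly. Choosing $\sigma$ small enough for a union bound over all queries proves (b). ∎

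REMARK 1. Theorem 2 does not require $n$ to be known. Run HSA with the guesses $d,2d,4d,\dots$, moving on whenever it reports failure. The bound (3.3) and the stopping test are valid even for a wrong guess.

REMARK 2. Suppose that the hidden data in Theorem 2(a) are rational, with a known bound on their encoding length. Then the same number of calls can be achieved in polynomial space. The proof of Theorem 1 is unchanged if predictions are restricted to vectors no longer than the possible answers. The proposals then can be chosen of polynomial length. So can a centerpoint, since the centerpoints form the intersection of the convex hulls of all sets of proposals carrying more than $k/(k+1)$ of the weight. The algorithm thus wins a game of $O(dn^3)$ rounds with moves of polynomial length. Depth-first search, which tests the consistency of answers by enumerating descriptions, finds winning moves in polynomial space.

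## 5. Nested polygons with small descriptions.

We now construct polygons of size $O(s)$ that conceal $s$ bits at each of $s^2$ nested scales. Fix an integer $s\ge3$ and put $L=s^2$. It is convenient to construct the convex function $f(\pi)=\max_X(g\pi-c)$ first.

One scale is modeled by the functions

$$\psi_j(T)=\max\Big\{-T,\ \max_{j\le l\le2^s}(2\cdot4^lT-16^l)\Big\},\qquad j=0,\dots,2^s.$$

The inner maximum is attained at the admissible power $4^l$ nearest to $T$. The minimum of $\psi_j$ is $-m_j$, attained at

$$m_j=\frac{16^j}{2\cdot4^j+1}\in[4^j/3,\ 4^j/2].$$

For $j\ge1$, it follows that

$$\psi_j\text{ equals }-T\text{ near any }T<4^{j-1},\qquad \psi_j\text{ equals }\psi_0\text{ near any }T\ge4^j.\tag{5.1}$$

In both cases $|T-m_j|\ge1/3$.

The closed cone over the epigraph of $\psi_j$ is

$$E_j=\{(Z,T,U):\ U\ge0,\ Z\ge-T,\ Z\ge2\cdot4^lT-16^lU\text{ for }j\le l\le2^s\}.$$

All vertices of this epigraph, except possibly the lowest, lie in the epigraph of $\psi_0$. The two epigraphs have the same recession cone, and $E_0\subseteq E_j$. Hence

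$$E_j=E_0+\mathbb R_+k_j,\qquad k_j=(-m_j,m_j,1).\tag{5.2}$$

By the *size* of a linear system in this section, we mean its total number of variables and constraints. The next lemma is a hyperbolic form of the reflection construction of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

**Lemma 2.** *The cone $E_0$ is the projection of a homogeneous linear system of size $O(s)$.*

*Proof.* Let $S_i$ be defined by $Z/t+tU\ge2T$ for $t=4^l$, $0\le l\le2^i$. Then $S_0$ has two inequalities, and $E_0$ is $S_s$ with two more.

For $i\ge1$, put $\tau=4^{2^{i-1}}$, $\alpha=\tau U+Z/\tau$ and $\beta=\tau U-Z/\tau$. Write the values of $t$ for $S_{i-1}$ as $\tau e^{-\vartheta}$ with $\vartheta\ge0$. The values for $S_i$ are then $\tau e^{\pm\vartheta}$. Thus $S_{i-1}$ and $S_i$ are given, respectively, by

$$\alpha\cosh\vartheta-\beta\sinh\vartheta\ge2T\qquad\text{and}\qquad\alpha\cosh\vartheta-|\beta|\sinh\vartheta\ge2T.$$

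In these coordinates, $(\alpha,\beta,T)\in S_i$ if and only if $(\alpha,\beta',T)\in S_{i-1}$ for some $\beta'\ge|\beta|$. Each doubling adds one variable and two inequalities. ∎

Next we nest the scales. Given $\mathbf j=(j_1,\dots,j_L)\in\{1,\dots,2^s\}^L$ and $\varepsilon>0$, put $\pi_1=y_1=0$. For each *level* $p=1,\dots,L$, define

$$\begin{aligned}
f_p(\pi)&=y_p+\varepsilon^{2p}\psi_{j_p}\big((\pi-\pi_p)/\varepsilon^p\big),\\
\pi_{p+1}&=\pi_p+\varepsilon^pm_{j_p},\\
y_{p+1}&=y_p-\varepsilon^{2p}m_{j_p}+\varepsilon^{2p+1/2}.
\end{aligned}\tag{5.3}$$

Thus each level is centered just above the lowest point of the preceding one. Put

$$f=\max\{y_{L+1},f_1,\dots,f_L\},\qquad X_{\mathbf j}=\operatorname{conv}\{(c,g):\ g\pi-c\text{ is a piece of }f\}.$$

From now on, $\varepsilon$ is sufficiently small in terms of $s$ alone, and $O_s$ hides constants that depend only on $s$. For $p'\ge p$, (5.3) gives

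$$|\pi_{p'}-\pi_p|=O_s(\varepsilon^p),\qquad|y_{p'}-y_p|=O_s(\varepsilon^{2p}).\tag{5.4}$$

**Lemma 3.** (a) *In coordinates centered at $(\pi_{L+1},y_{L+1})$, each piece of $f_p$ has the form $a\pi-e$, where*

$$\varepsilon^p\le|a|\le\varepsilon^{p-1},\qquad\varepsilon^{2p+1}\le e\le\varepsilon^{2p-1}.$$

*Both signs of $a$ occur. In particular, $\min f=y_{L+1}$.*

(b) *If $|\pi-\pi_{p+1}|\ge\varepsilon^p/3$, then $f_p(\pi)$ exceeds $y_{L+1}$ and every $f_{p'}(\pi)$ with $p'>p$.*

*Proof.* (a) The slopes are $-\varepsilon^p$ and $2\cdot4^l\varepsilon^p$. By (5.4), $e=O_s(\varepsilon^{2p})$. The minimum of $f_p$ is $y_{p+1}-\varepsilon^{2p+1/2}$, attained at $\pi_{p+1}$. Using (5.4) again, we obtain

$$e\ge y_{L+1}-f_p(\pi_{L+1})\ge\varepsilon^{2p+1/2}-O_s(\varepsilon^{2p+1})\ge\varepsilon^{2p+1}.$$

(b) Put $r=|\pi-\pi_{p+1}|$. Then

$$f_p(\pi)\ge y_{p+1}-\varepsilon^{2p+1/2}+\varepsilon^pr\ge y_{p+1}+\varepsilon^pr/2.$$

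By (5.4), each of the other quantities is at most $y_{p+1}+O_s(\varepsilon^{p+1}r)$. ∎

Describing the levels separately would take size $O(s^3)$. We save one factor of $s$ by letting many levels share a copy of $E_0$. We save another by the following lemma, which adapts the treatment of well-separated arcs by Kwan *et al.* (2022); see also Shitov (2014).

**Lemma 4.** *Let $\ell_{ir}$, for $i\le m$ and $r\le m'$, be linear forms on $\mathbb R^7$. Suppose that $\underline\ell_i\le\ell_{ir}\le\overline\ell_i$ everywhere, where $\underline\ell_i$ is a minimum, and $\overline\ell_i$ a maximum, of $O(1)$ linear forms. There is a homogeneous linear system of size $O(m+m')$, in $\xi$ and auxiliary variables, that implies $\ell_{ir}(\xi)\ge0$ for all $i,r$. It is solvable for a given $\xi$ in each of the following cases:*

(i) *$\underline\ell_i(\xi)\ge0$ for all $i$;*

(ii) *for some $i_0$, we have $\ell_{i_0r}(\xi)\ge0$ for all $r$, and $\underline\ell_i(\xi)\ge\overline\ell_{i_0}(\xi)$ for all $i\ne i_0$.*

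*Proof.* Introduce vectors $\xi^1,\dots,\xi^m$ and impose

$$\sum_i\ell_{ir}(\xi^i)\ge0\ \text{ for all }r,\qquad\underline\ell_i(\xi-\xi^i)\ge\sum_{i'\ne i}\overline\ell_{i'}(\xi^{i'})\ \text{ for all }i.$$

With one further variable bounding each $\overline\ell_i(\xi^i)$, this is a linear system of the stated size. It gives

$$\ell_{ir}(\xi)=\ell_{ir}(\xi^i)+\ell_{ir}(\xi-\xi^i)\ge\sum_{i'}\ell_{i'r}(\xi^{i'})\ge0.$$

In case (i), set every $\xi^i=0$. In case (ii), set $\xi^{i_0}=\xi$ and all the others to zero. ∎

**Theorem 4 (Small descriptions).** *Each $X_{\mathbf j}$ has a linear description* (1.2) *with $O(s)$ variables, where the constant is absolute.*

*Proof.* We describe the epigraph of $f$ and then dualize. Use the centered coordinates of Lemma 3(a), and write $x=(y,\pi,u)$, where $u$ is a homogenizing coordinate.

*Part 1: estimates on the graph.* For levels $p\le p'$, define

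$$\begin{aligned}
\Phi_{p,p'}(x)&=\varepsilon^{-p}\big[y-\varepsilon^{p-1}|\pi|+\min\{\varepsilon^{2p'+1}u,\ \varepsilon^{2p-1}u\}\big],\\
\Psi_p(x)&=\varepsilon^{-p}\big[|y|+\varepsilon^{p-1}|\pi|+\varepsilon^{2p-1}|u|\big].
\end{aligned}$$

If $\lambda(x)=y-a\pi+eu$ with $|a|\le\varepsilon^{p-1}$ and $\varepsilon^{2p'+1}\le e\le\varepsilon^{2p-1}$, then on all of $\mathbb R^3$,

$$\Phi_{p,p'}\le\varepsilon^{-p}\lambda,\qquad|\varepsilon^{-p}\lambda|\le\Psi_p.\tag{5.5}$$

Take a graph point $(f(\pi),\pi,1)$ with $\pi\ne0$, and divide it by $\max\{1,|\pi|\}$. Call the result $x=(y,\pi,u)$ a *normalized graph point*. Its *index* is the integer $q\ge0$ with $\varepsilon^{q+1}<|\pi|\le\varepsilon^q$. We have $y\ge0$ and $0<u\le1$, with $u=1$ if $q>0$.

Let $\delta$ be the distance from $q$ to $[p,p']$. We claim that

$$\Psi_p(x)\le\varepsilon^{q-|p-q|-3},\tag{5.6}$$

$$\Phi_{p,p'}(x)\ge\varepsilon^{q-\delta+(p'-p)+6}\qquad\text{if }\delta\ge p'-p+7.\tag{5.7}$$

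If $q>0$, Lemma 3(a) shows that only pieces of level at least $q-1$ can be positive at $\pi$. Hence $y\le\varepsilon^{2q-2}$. This also holds for $q=0$, where $y\le1$. Inequality (5.6) follows.

For (5.7), first let $q<p$. A piece of level $q+3$ whose slope has the sign of $\pi$ gives

$$y\ge\varepsilon^{2q+4}-\varepsilon^{2q+5}\ge\varepsilon^{2q+5}.$$

Since $\varepsilon^{p-1}|\pi|\le\varepsilon^{2q+6}$, the bracket in $\Phi_{p,p'}$ is at least $\varepsilon^{2q+6}$. If instead $q>p'$, the bracket is at least

$$\varepsilon^{2p'+1}-\varepsilon^{p+q-1}\ge\varepsilon^{2p'+2}.$$

Multiplication by $\varepsilon^{-p}$ gives (5.7) in both cases.

*Part 2: sharing $E_0$.* The invertible map

$$\Lambda_px=\big((y-y_pu)/\varepsilon^p,\ \pi-\pi_pu,\ \varepsilon^pu\big)$$

sends the closed cone over the epigraph of $f_p$ onto $E_{j_p}$. For $v=(w,\kappa)\in\mathbb R^4$, put $R_pv=\Lambda_p^{-1}(w+\kappa k_{j_p})$. By (5.2), that cone equals $R_p(E_0\times\mathbb R_+)$.

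In the centered coordinates, $|\pi_p|=O_s(\varepsilon^p)$ and $|y_p|=O_s(\varepsilon^{2p})$. Hence $\|\Lambda_px\|_\infty\le\Psi_p(x)$, and

$$\Psi_p(R_pv)\le O_s(\varepsilon^{-1})\|v\|_\infty\le\varepsilon^{-2}\|v\|_\infty.\tag{5.8}$$

In any decomposition (5.2), the coefficient of $k_j$ is at most $U$. Each $x$ in the cone of $f_p$ can therefore be written as

$$x=R_pv,\qquad v\in E_0\times\mathbb R_+,\qquad\|v\|_\infty\le\varepsilon^{-1}\Psi_p(x).\tag{5.9}$$

Divide the levels into $s$ consecutive blocks of length $s$. Put two levels in the same *class* if they are congruent modulo 24 and their block numbers are also congruent modulo 24. There are at most $24^2$ classes.

Call the four forms $y\pm\varepsilon^{p-1}\pi+\varepsilon^{2p\pm1}u$ the *test forms* of level $p$. Their minimum is $\varepsilon^p\Phi_{p,p}$. For a fixed class, impose

$$v\in E_0\times\mathbb R_+,\qquad\lambda(x-R_pv)\ge0\tag{5.10}$$

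for every level $p$ of the class and each of its test forms $\lambda$. Each defining inequality $y-a\pi+eu\ge0$ of such a level holds at $R_pv$. By (5.5), it holds at $x-R_pv$ as well, and hence at $x$.

Conversely, every normalized graph point satisfies (5.10) for a suitable $v$.

- If no level of the class is within distance 6 of $q$, take $v=0$ and use (5.7).
- Otherwise, let $p_0$ be that level and choose $v$ by (5.9). The inequalities for $p_0$ hold with equality, and (5.6) gives $\|v\|_\infty\le\varepsilon^{q-10}$. Every other level $p$ of the class has $|p-q|\ge18$. By (5.7) and (5.8), $\Phi_{p,p}(x)\ge\varepsilon^{q-12}\ge\Psi_p(R_pv)$, so its inequalities hold by (5.5).

*Part 3: sharing the test inequalities.* Put $\xi=(x,v)$. Let $[p,p']$ be the $i$th block that meets the class. Let the forms $\ell_{ir}(\xi)$ be the left sides of the test inequalities (5.10) from this block, multiplied by $\varepsilon^{-p}$. Repeat forms, if necessary, so that each block has $4s$ of them. By (5.5) and (5.8), Lemma 4 applies with

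$$\underline\ell_i=\Phi_{p,p'}(x)-\varepsilon^{-2}\|v\|_\infty,\qquad\overline\ell_i=\Psi_p(x)+\varepsilon^{-2}\|v\|_\infty.$$

Replace the test inequalities by the resulting system of size $O(s)$, which implies them.

We check that every normalized graph point remains feasible, with the $v$ chosen in Part 2. If all these blocks are at distance at least $s+20$ from $q$, then $v=0$, and case (i) of Lemma 4 holds by (5.7).

Otherwise, some block $i_0$ is at distance at most $s+19$ from $q$. Its first level is within $2s+18$ of $q$, so

$$\overline\ell_{i_0}(\xi)\le\varepsilon^{q-2s-21}+\varepsilon^{q-12}\le\varepsilon^{q-2s-22}.$$

Every other block $i$ of the class is at distance at least $23s-(s+19)\ge3s+28$ from $q$. By (5.7),

$$\underline\ell_i(\xi)\ge\varepsilon^{q-2s-23}-\varepsilon^{q-12}\ge\varepsilon^{q-2s-22}.$$

Together with Part 2, this gives case (ii).

*Part 4: assembling and dualizing.* Combine the systems for all classes, using separate auxiliary variables and Lemma 2 for each copy of $E_0$. Add $y\ge0$ and $u=1$. The total size is $O(s)$.

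The projection onto $(y,\pi)$ is closed, convex, and contained in the epigraph of $f$. By homogeneity, it contains every graph point with $\pi\ne0$. Since $f$ tends to infinity in both directions, the projection equals the epigraph.

Return to the original coordinates. By Farkas' lemma, the pairs $(c,g)$ for which $g\pi-y\le c$ holds on the epigraph form an affine image of $O(s)$ nonnegative multipliers subject to linear equations. This set of pairs is $X_{\mathbf j}+\mathbb R_+(1,0)$. One more inequality, given by the chord between the vertices of least and greatest $g$, cuts it down to $X_{\mathbf j}$. ∎

## 6. A matching lower bound.

We reduce from string guessing, which Braun *et al.* (2017) use to obtain lower bounds in nonsmooth optimization. In that problem one submits a binary string and learns the first position, if any, at which it differs from a hidden string.

**Theorem 5 (Cubic lower bound).** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $2\le d\le n$. Suppose that an algorithm finds $z^*$ exactly, with probability at least $2/3$, for every feasible LP with a hidden linear description of size $n$ and every vertex pricing oracle. Then it makes at least $\gamma n^3$ calls in the worst case, whatever computation it performs between calls.*

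*Proof.* We may append zero coordinates and unused variables. By Theorem 4, it suffices to prove a lower bound of $s^3/6$ for the polygons $X_{\mathbf j}$. For these polygons, $z^*=-\min f=-y_{L+1}$.

Encode $\mathbf j$ by $s^3$ bits, writing each $j_p-1$ with its most significant bit first. We show that one guess of this string suffices to answer one pricing call.

If the pricing vector has a nonpositive first component, one of the two vertices of extreme $g$ is optimal. These vertices come from the outermost pieces of $f_1$ and do not depend on $\mathbf j$. Otherwise, scale the vector to $(1,-\pi)$, and let the oracle return the piece of $f$ that is active immediately to the right of $\pi$.

Construct a guess $(i_1,\dots,i_L)$ as follows. Compute $\pi_p$ from $i_1,\dots,i_{p-1}$ by (5.3), and put $T=(\pi-\pi_p)/\varepsilon^p$. Let $i_p$ be the least $i\in\{1,\dots,2^s\}$ with $T<4^i$, or $2^s$ if there is none.

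If the guess is correct, it determines the answer. If not, the first wrong bit identifies the first level $p$ with $i_p\ne j_p$, and shows which of the two is larger. If $j_p<i_p$, then $T\ge4^{j_p}$. If $j_p>i_p$, then $T<4^{j_p-1}$.

In either case, (5.1) determines $f_p$ near $\pi$, and $|\pi-\pi_{p+1}|\ge\varepsilon^p/3$. By Lemma 3(b), $f=\max\{f_1,\dots,f_p\}$ near $\pi$. The earlier levels are known, so the answer is determined.

Now draw the string uniformly at random. After any sequence of guesses, a prefix is known and the remaining bits are independent and uniform. Each guess lengthens the prefix by at most two bits in expectation. After $t$ guesses, the whole string is therefore known with probability at most $2t/s^3$.

Changing the last bit changes $m_{j_L}$, and hence $z^*$. While that bit is unknown, an output is correct with probability at most $1/2$. The overall probability of success is thus at most $1/2+t/s^3$, which forces $t\ge s^3/6$. ∎

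COROLLARY 1. For each fixed $d\ge2$, with exact arithmetic and free computation, the worst-case number of vertex pricing calls needed to solve LP over a hidden description of size $n$ is $\Theta(n^3)$. This holds for deterministic and for bounded-error randomized algorithms, and for linear as well as mixed 0–1 descriptions.

REMARK 3. Theorem 2 has no analogue for curved sets, even with one hidden number. For $0<b<1$, let

$$X=\operatorname{conv}\big(\{(0,-1)\}\cup\{(t^2,t):b\le t\le1\}\big),$$

so that $z^*=b^2/(1+b)$. Pricing with $(1,-\pi)$ returns $(0,-1)$ if $\pi\le0$, and the point with $t=\min\{1,\pi/2\}$ if $\pi\ge2b$. Vectors with a nonpositive first component can be answered by $(0,-1)$ or $(1,1)$. Any finite list of such answers is consistent with all sufficiently small $b$. No deterministic algorithm can therefore find $z^*$ in a bounded number of calls.

For polytopes of the form (1.2), then, the number of calls needed for exact sliding is controlled by the size of the hidden description, however badly its coefficients are scaled. Two questions remain open. One is whether the factor $d$ in Theorem 2 is necessary. The other is whether a polynomial number of calls can be combined with a polynomial number of arithmetic operations between them.

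## REFERENCES

Basu, A., and T. Oertel (2017). Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, **27**, 866–889.

Ben-Tal, A., and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, **26**, 193–205.

Benders, J.F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, **4**, 238–252.

Braun, G., C. Guzmán and S. Pokutta (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, **63**, 4709–4724.

Chase, H., and J. Freitag (2019). Model theory and machine learning. *Bulletin of Symbolic Logic*, **25**, 319–332.

Chen, X., Y. Li and M. Yannakakis (2024). Computing a fixed point of contraction maps in polynomial queries. *Proceedings of STOC 2024*.

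Dadush, D., L.A. Végh and G. Zambelli (2026). On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820. Preliminary version in *Proceedings of SODA 2022*.

Dantzig, G.B., and P. Wolfe (1960). Decomposition principle for linear programs. *Operations Research*, **8**, 101–111.

Frank, A., and É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, **7**, 49–65.

Grigoriev, D. (2000). Topological complexity of the range searching. *Journal of Complexity*, **16**, 50–53.

Grötschel, M., L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, **24**, 239–277.

Kaibel, V., and K. Pashkovich (2011). Constructing extended formulations from reflection relations. *Proceedings of IPCO 2011*.

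Kwan, M., L. Sauermann and Y. Zhao (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, **375**, 4209–4250.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, **2**, 285–318.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer, New York.

Megiddo, N. (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, **4**, 414–424.

Norton, C.H., S.A. Plotkin and É. Tardos (1992). Using separation algorithms in fixed dimension. *Journal of Algorithms*, **13**, 79–98.

Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society*, **21**, 291–300.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *Proceedings of FOCS 1992*.

Sherali, H.D., G. Choi and S. Sen (1997). An exterior-point polytope sliding and deformation algorithm for linear programming problems. *Informatica*, **8**(4), 559–582.

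Shitov, Y. (2014). Sublinear extensions of polygons. arXiv:1412.0728.

*Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations* (2026). arXiv:2612.15390.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.
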